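# A Short Proof of the Optimality Gap Bound for Over-the-Air Federated Learning with Smooth PL Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Wu, Chen, Wu and Poor bound the optimality gap of over-the-air federated learning (FL) by a discounted sum of per-round errors. They assume a smooth loss with the Polyak–Łojasiewicz (PL) property, unbiased local gradients, and a learning rate no larger than the reciprocals of the smoothness and PL constants. We prove their bound, with the same constants and learning rates, by averaging one identity at two points: the received gradient and its conditional mean. The argument neither estimates a cross term nor splits the received gradient into mean and noise. The original proof implicitly takes the bias conditionally on the past and treats the aggregation error as uncorrelated with the mini-batch noise. We keep the first convention, weaken the second to a one-sided inequality, and show that the bound is false if either is simply dropped. Our proof also gives a variant that holds under arbitrary correlation.

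## I. Introduction

In FL with over-the-air computation (AirComp), all devices transmit their gradients at once and the channel adds them. Fading and noise distort the sum, so a system designer needs to know how much the distortion in each round costs at the end of training. Cao *et al.* [2] bounded this cost in terms of the bias and the mean squared error (MSE) of the aggregation, and observed that later rounds matter more. Zhao *et al.* [1, Theorem 1] gave such a bound between any two rounds. It is the main theorem of their paper, and their designs for a system with an intelligent reflecting surface (IRS) are built on it.

Bounds of this type descend from Polyak's argument [3], [4], which combines the quadratic upper bound on a smooth function with the PL inequality. Let $L$ be the smoothness constant and $\alpha$ the learning rate. For $\alpha=1/L$, Friedlander and Schmidt [5, Lemma 2.1] absorbed an arbitrary gradient error by completing a square. Li *et al.* [6] use a pathwise form of that step for general $\alpha$. For $\alpha<1/L$, the bias and the MSE receive different weights, and two routes to these weights are in use. The proof in [1] expands the update and controls a cross term by the Cauchy–Schwarz and arithmetic–geometric mean (AM–GM) inequalities. The literature on biased stochastic gradients instead splits the estimator into its mean and a centered noise; see Ajalloeian and Stich [7, Lemma 2] and Liu and Davanloo Tajbakhsh [8, Lemma B.1].

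Both routes are already short, but both take the received gradient apart. This is unnecessary. The weights of the MSE and the squared bias in [1] are $\alpha/2$ times $L\alpha$ and $1-L\alpha$, and these two numbers sum to one. It therefore suffices to average two copies of the completed square of [5]. Our contributions are the following.

- We prove [1, Theorem 1], under the conventions that its proof uses, by a three-line computation. The only estimate between smoothness and the PL inequality is that a squared norm is nonnegative. We know of no shorter derivation. The resulting one-step inequality is equivalent to the known one in [7], [8], so the contribution is the derivation.
- We make the correlation condition explicit and weaken it. We verify the weaker condition for the optimal offline power allocation of [1], provided that the local gradients are conditionally i.i.d. and the receiver noise is independent of them.
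- We give scalar examples showing that the correlation condition and the conditional reading of the bias are both needed.

Section II sets up the model. Section III states the results and compares the proofs, Section IV gives the examples, and Section V concludes. Appendix A contains the whole proof of the bound and uses no outside result. The separate queueing result [1, Theorem 2] is not treated here.

*Notation:* Vectors are real and written in bold, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. We write $\mathbb E$ for the full expectation and $\mathbb E_t$ for the expectation given the history before the mini-batches of round $t$ are drawn. We set $0^0=1$.

## II. System Model

### A. Federated Learning Procedure

A server and $K$ devices minimize a loss $F:\mathbb R^d\to\mathbb R$ with global minimizer $\mathbf w^*$. The model $\mathbf w^{(t)}$ is determined by the history before round $t$. Device $k$ computes a mini-batch gradient $\mathbf g_k^{(t)}$ at this model. The server wants the average $\overline{\mathbf g}^{(t)}=\frac1K\sum_k\mathbf g_k^{(t)}$ and receives it with an error $\boldsymbol\varepsilon^{(t)}$. The update is

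$$
\mathbf w^{(t+1)}=\mathbf w^{(t)}-\alpha\,\hat{\mathbf g}^{(t)},\qquad
\hat{\mathbf g}^{(t)}=\overline{\mathbf g}^{(t)}+\boldsymbol\varepsilon^{(t)}. \tag{1}
$$

The initial model, the local gradients and the errors have finite second moments. For a smooth loss, all expectations below are then finite. We write

$$
\begin{aligned}
\Delta_t&=\mathbb E F(\mathbf w^{(t)})-F(\mathbf w^*) &&\text{(optimality gap)},\\
B_t&=\mathbb E\big\|\mathbb E_t\boldsymbol\varepsilon^{(t)}\big\|^2 &&\text{(squared bias)},\\
M_t&=\mathbb E\big\|\hat{\mathbf g}^{(t)}-\nabla F(\mathbf w^{(t)})\big\|^2 &&\text{(MSE of the received gradient)}.
\end{aligned}
$$

### B. Over-the-Air Aggregation

With the offline normalization and phase compensation of [1], the real part of the receiver output is

$$
\hat{\mathbf g}^{(t)}=\frac1K\sum_{k=1}^K c_k^{(t)}\mathbf g_k^{(t)}+\mathbf z^{(t)}. \tag{2}
$$

The gain $c_k^{(t)}\ge0$ combines the transmit amplitude, the IRS-assisted channel and the receive beamformer, and $\mathbf z^{(t)}$ is receiver noise. Theorem 1 does not depend on this form of the error.

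## III. Convergence Analysis

### A. Optimality Gap

The first three assumptions are those stated in [1].

**Assumption 1 (Smoothness).** $F$ is differentiable and $\nabla F$ is $L$-Lipschitz, where $L>0$.

**Assumption 2 (PL condition).** For some $\mu>0$, every iterate satisfies $\|\nabla F(\mathbf w^{(t)})\|^2\ge2\mu\big(F(\mathbf w^{(t)})-F(\mathbf w^*)\big)$.

**Assumption 3 (Unbiased local gradients).** $\mathbb E_t\,\mathbf g_k^{(t)}=\nabla F(\mathbf w^{(t)})$ for all $k$ and $t$.

The proof in [1] uses one more property. Define

$$
\kappa_t=\mathbb E\big\langle\overline{\mathbf g}^{(t)}-\nabla F(\mathbf w^{(t)}),\,\boldsymbol\varepsilon^{(t)}\big\rangle .
$$

Step $a$ of [1, Appendix A] replaces the mean of $\langle\overline{\mathbf g}^{(t)},\boldsymbol\varepsilon^{(t)}\rangle$ by the inner product of the two means, which requires $\kappa_t=0$. The following weaker condition is enough.

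**Assumption 4 (Limited correlation).** $2\kappa_t\le\mathbb E\|\nabla F(\mathbf w^{(t)})\|^2$ in every round considered.

**Theorem 1 (Optimality gap).** Let Assumptions 1–3 hold, let $0<\alpha\le\min\{1/L,1/\mu\}$, and let $T_2>T_1\ge0$. Then

$$
\Delta_{T_2+1}\le(1-\mu\alpha)^{T_2-T_1}\Delta_{T_1+1}
+\sum_{t=T_1+1}^{T_2}(1-\mu\alpha)^{T_2-t}
\left\{\frac{\alpha(1-L\alpha)}2B_t+\frac{L\alpha^2}2M_t\right\}. \tag{3}
$$

If Assumption 4 also holds, then

$$
\begin{aligned}
\Delta_{T_2+1}\le{}&(1-\mu\alpha)^{T_2-T_1}\Delta_{T_1+1}\\
&+\sum_{t=T_1+1}^{T_2}(1-\mu\alpha)^{T_2-t}
\left\{\frac{\alpha(1-L\alpha)}2B_t
+\frac{L\alpha^2}2\mathbb E\|\boldsymbol\varepsilon^{(t)}\|^2
+\frac{L\alpha^2}2\mathbb E\|\overline{\mathbf g}^{(t)}\|^2\right\}.
\end{aligned} \tag{4}
$$

*Proof.* The proof is in Appendix A. ∎

Inequality (4) is the bound of [1, Theorem 1]. Its weights $(1-\mu\alpha)^{T_2-t}$ are nondecreasing in $t$, which is the "later-is-better" principle of that paper.

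**Remark 1 (The bias term).** In [1], the term $B_t$ is printed as $\|\mathbb E[\boldsymbol\varepsilon^{(t)}]\|^2$. The mean there is conditional, since [1, eq. (18)] evaluates the term as a multiple of the random quantity $\|\nabla F(\mathbf w^{(t)})\|^2$. Our $B_t$ supplies the outer expectation that is needed when rounds are chained. The unconditional reading is false in general (Section IV-B). It is valid when $\boldsymbol\varepsilon^{(t)}$ is uncorrelated with $\nabla F(\mathbf w^{(t)})$, and Appendix A covers that case too.

### B. Comparison with Earlier Proofs

All three proofs in Table I start from the quadratic upper bound, apply the PL inequality and iterate. The table lists the remaining work needed to reach (4).

**Table I. Steps beyond the common ones**

| Proof | Steps |
|---|---|
| Zhao *et al.* [1] | Expand into five terms and factor a mixed moment. Merge the cross terms. Apply Cauchy–Schwarz, then AM–GM. Discard a leftover gradient term. |
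| Route of [7], [8] | Split the received gradient into mean and noise. Complete the square for the mean. Convert the variance back to an MSE. Expand $M_t$. |
| This paper | Complete the square in an average over two points. Expand $M_t$. |

The last two routes reach equivalent inequalities. If $V_t$ is the mean conditional variance of $\hat{\mathbf g}^{(t)}$, then $M_t=B_t+V_t$, and the braces in (3) equal $\frac\alpha2B_t+\frac{L\alpha^2}2V_t$. This is the error term of [7], [8]. Our proof never introduces $V_t$, and it produces the two coefficients of [1] directly as the weights of the average.

### C. The Correlation Condition in AirComp

In (2), the error contains the local gradients, so $\kappa_t$ is usually not zero. The one-sided Assumption 4 can still be checked.

**Proposition 1.** Consider (2) under Assumption 3. Suppose that, given the history before round $t$, the gains are fixed, the local gradients are i.i.d., and $\mathbf z^{(t)}$ is independent of them. If $\sum_kc_k^{(t)}\le K$ almost surely, then $\kappa_t\le0$, so Assumption 4 holds in round $t$. Every optimal solution of the offline power allocation problem (P1.1) of [1] satisfies $\sum_kc_k^{(t)}\le K$ in each round.

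*Proof.* The proof is in Appendix B. ∎

For other gains, or for normalizations that depend on the current mini-batches, (3) still applies.

## IV. Examples

Throughout this section, $d=K=1$ and $F(w)=w^2/2$, with $L=\mu=1$. We take $T_1=0$ and $T_2=1$, and let $\xi$ be a uniform random sign.

### A. The Correlation Condition Is Needed

Let $\alpha=1$. Then $w^{(2)}=F'(w^{(1)})-\hat g^{(1)}$, so $\Delta_2=M_1/2$. The right side of (4) is $\frac12\mathbb E|\varepsilon^{(1)}|^2+\frac12\mathbb E|\overline g^{(1)}|^2$. By identity (8) below, (4) holds in this setting if and only if Assumption 4 does.

For a concrete failure, take $w^{(1)}=0$ and $\overline g^{(1)}=\xi$, with a noiseless channel of gain 2. Then $\varepsilon^{(1)}=\xi$ and Assumptions 1–3 hold, but (4) reads $2\le1$. Thus Assumptions 1–3 alone do not imply (4), under either reading of the bias.

### B. The Bias Must Be Conditional

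Let $w^{(1)}=\xi$, and send the exact gradient over a noiseless channel of gain 0. Then $\overline g^{(1)}=\xi$ and $\varepsilon^{(1)}=-\xi$, and Assumptions 1–4 hold. The model does not move, so $\Delta_2=\Delta_1=1/2$.

Here $B_1=M_1=1$, and (3) is an equality for every $\alpha\in(0,1]$. The unconditional mean of $\varepsilon^{(1)}$, however, is zero. Replacing $B_1$ by zero in (4), with $\alpha=1/4$, would give $1/2\le7/16$.

## V. Conclusion

For a smooth PL loss with unbiased local gradients and $\alpha\le\min\{1/L,1/\mu\}$, the optimality gap bound of [1] follows from completing a square at the received gradient and at its conditional mean. The bound requires the conditional reading of the bias and a limit on the correlation between aggregation error and mini-batch noise. Stating it with the MSE of the received gradient, as in (3), removes the second requirement.

## Appendix A: Proof of Theorem 1

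Assumption 1 gives the usual quadratic upper bound:

$$
F(\mathbf w+\mathbf h)-F(\mathbf w)
=\int_0^1\langle\nabla F(\mathbf w+s\mathbf h),\mathbf h\rangle\,ds
\le\langle\nabla F(\mathbf w),\mathbf h\rangle+\frac L2\|\mathbf h\|^2. \tag{5}
$$

Fix $t$, and put

$$
\mathbf a=\nabla F(\mathbf w^{(t)}),\qquad
\mathbf u=\hat{\mathbf g}^{(t)},\qquad
\mathbf m=\mathbb E_t\mathbf u,\qquad
\theta=L\alpha\in(0,1].
$$

The history determines $\mathbf a$, so $\mathbb E\langle\mathbf a,\mathbf m\rangle=\mathbb E\langle\mathbf a,\mathbf u\rangle$. By Assumption 3, $\mathbf m-\mathbf a=\mathbb E_t\boldsymbol\varepsilon^{(t)}$. Hence

$$
\begin{aligned}
\frac2\alpha(\Delta_{t+1}-\Delta_t)
&\overset{a}{\le}\mathbb E\big[\theta\|\mathbf u\|^2-2\langle\mathbf a,\mathbf u\rangle\big]\\
&\overset{b}{\le}\theta\,\mathbb E\big[\|\mathbf u\|^2-2\langle\mathbf a,\mathbf u\rangle\big]
+(1-\theta)\,\mathbb E\big[\|\mathbf m\|^2-2\langle\mathbf a,\mathbf m\rangle\big]\\
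&\overset{c}{=}\theta M_t+(1-\theta)B_t-\mathbb E\|\mathbf a\|^2 .
\end{aligned} \tag{6}
$$

Step $a$ is (5) with $\mathbf h=-\alpha\mathbf u$. Step $b$ adds $(1-\theta)\mathbb E\|\mathbf m\|^2\ge0$. Step $c$ is the identity $\|\mathbf x\|^2-2\langle\mathbf a,\mathbf x\rangle=\|\mathbf x-\mathbf a\|^2-\|\mathbf a\|^2$.

By Assumption 2, $\mathbb E\|\mathbf a\|^2\ge2\mu\Delta_t$. Therefore

$$
\Delta_{t+1}\le(1-\mu\alpha)\Delta_t+\frac\alpha2\big[(1-\theta)B_t+\theta M_t\big]. \tag{7}
$$

Since $1-\mu\alpha\ge0$, we may iterate (7) from $T_1+1$ to $T_2$, which gives (3).

Finally, $\mathbf u-\mathbf a=(\overline{\mathbf g}^{(t)}-\mathbf a)+\boldsymbol\varepsilon^{(t)}$, so Assumption 3 gives

$$
M_t=\mathbb E\|\overline{\mathbf g}^{(t)}\|^2+\mathbb E\|\boldsymbol\varepsilon^{(t)}\|^2
+\big(2\kappa_t-\mathbb E\|\mathbf a\|^2\big). \tag{8}
$$

Assumption 4 says that the last bracket is at most zero, and (4) follows. ∎

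*Variants.* The same lines cover two other forms of the bound.

1. Suppose that $\mathbb E\langle\mathbf a,\boldsymbol\varepsilon^{(t)}\rangle=\langle\mathbb E\mathbf a,\mathbb E\boldsymbol\varepsilon^{(t)}\rangle$. Then the choice $\mathbf m=\mathbf a+\mathbb E\boldsymbol\varepsilon^{(t)}$ also satisfies $\mathbb E\langle\mathbf a,\mathbf m\rangle=\mathbb E\langle\mathbf a,\mathbf u\rangle$. So (6), and with it Theorem 1, holds with $\|\mathbb E\boldsymbol\varepsilon^{(t)}\|^2$ in place of $B_t$.
2. For deterministic learning rates $0<\alpha^{(t)}\le\min\{1/L,1/\mu\}$, inequality (7) holds with $\alpha=\alpha^{(t)}$. After iteration, the error term of round $t$ has weight $\prod_{s=t+1}^{T_2}(1-\mu\alpha^{(s)})$, and $\Delta_{T_1+1}$ has weight $\prod_{s=T_1+1}^{T_2}(1-\mu\alpha^{(s)})$.

## Appendix B: Proof of Proposition 1

Omit the round index, and let $\mathbf a=\nabla F(\mathbf w)$ and $\sigma^2=\mathbb E_t\|\mathbf g_k-\mathbf a\|^2$. By (2), $\boldsymbol\varepsilon=\frac1K\sum_k(c_k-1)\mathbf g_k+\mathbf z$. Conditional independence and Assumption 3 remove the noise term and all terms with $j\ne k$, so

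$$
\mathbb E_t\langle\overline{\mathbf g}-\mathbf a,\boldsymbol\varepsilon\rangle
=\frac1{K^2}\sum_{j,k}(c_k-1)\,\mathbb E_t\langle\mathbf g_j-\mathbf a,\mathbf g_k\rangle
=\frac{\sigma^2}{K^2}\Big(\sum_kc_k-K\Big).
$$

Taking expectations proves the first claim.

In (P1.1), each $c_k$ is a fixed nonnegative multiple of a transmit amplitude, and the constraints are upper bounds on peak and total power. The objective is a sum over rounds of terms

$$
p\Big(\sum_kc_k-K\Big)^2+q\sum_k(c_k-1)^2,
$$

with round-dependent constants $p\ge0$ and $q>0$. If $\sum_kc_k>K$ in some round, then some $c_k$ exceeds 1. Slightly lowering that amplitude preserves feasibility and strictly lowers the objective. Such a point is therefore not optimal. ∎
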